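# Shortest Dubins Tours through Overlapping Disks: Approximability Depends on the Ratio of the Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Dubins traveling salesman problem with neighborhoods asks for a shortest closed path, with turn radius at least $r$, that meets each of $n$ given regions. We study it for arbitrarily overlapping disks with rational centers and a common radius $R$, where $R/r$ is a fixed rational number. If $R\ge 250r$, the problem has a polynomial-time approximation scheme. If $0<R<3r/2$, which includes equal radii, it is NP-hard to approximate within some constant factor greater than one, depending on $R/r$. This hardness disappears if the tour may miss each disk by a fixed positive tolerance. The existence of a scheme for $3r/2\le R<250r$ is left open.*

## I. INTRODUCTION

An aircraft that collects data from ground sensors has to pass within range of each sensor, and it cannot turn more tightly than some radius $r$. Dubins [1] found the shortest such paths between two configurations. Planning the whole flight is the Dubins traveling salesman problem with neighborhoods (DTSPN).

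Manyam, Casbeer, Von Moll and Fuchs [2], motivated in part by the DTSPN, analyzed the shortest path that arrives tangentially at one distant circle of radius $r$. They asked what happens when the two radii differ, and Chen [3] treated a single circle of general radius. For tours, Isaacs, Klein and Hespanha [4], [5] gave sampling algorithms that exploit overlaps. Váňa and Faigl [6] gave lower bounds, extending those of Manyam and Rathinam [7]. For point targets the problem is NP-hard [8]. Without the curvature constraint, there are polynomial-time approximation schemes (PTAS) for points [9] and disjoint unit disks [10], [11], and constant-factor algorithms for overlapping unit disks [10], [12]. We know of no published scheme or inapproximability result for the DTSPN with overlapping disks and a fixed ratio of radii.

This paper shows that the ratio changes the complexity of the tour problem. For $R\ge250r$, a small wiggle widens the covered strip on both sides. We use this to replace any tour by a slightly longer one that covers at least as much, and whose number of arcs per unit length does not depend on $n$. A PTAS follows. For $R<3r/2$, the disks can instead force two adjacent passes into rigid zigzags. Dividing shared targets between the passes then encodes PARTITION, and a failure costs a constant amount of length.

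Several tools are borrowed. The algorithm uses shifted grids [13], Arora's dynamic program [9] and real algebraic decision procedures [14]. As in [2], we describe a contact with a target through the center of a turning circle. Exponentially small displacements were used to carry information in the hardness proofs for exact shortest paths among obstacles [15], [16]. Our reduction has no obstacles and gives a constant gap.

### A. Problem Statement

A path is *admissible* if it is continuously differentiable and its heading is a $(1/r)$-Lipschitz function of arc length. A *tour* is a closed admissible path of positive length, with matching headings where it closes. A path *covers* a point if it comes within distance $R$ of it. Given a set $P$ of $n$ *targets*, the centers of the disks, find a shortest tour that covers $P$. Its length is denoted OPT.

### Notations

| Symbol | Meaning |
|---|---|
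| $r$, $R$ | Minimum turn radius and disk radius |
| $S$ | $R+r$ |
| L, R, in a path type | Left and right arc of radius $r$ |
| piece | An arc of radius $r$ or a straight segment |
| $c$, $C$ | Small and large positive constants, which may change between occurrences |

## II. MAIN RESULT

**Assumption 1.** *The ratio $R/r$ is a fixed positive rational number. Lengths are scaled so that $r=1$.*

**Assumption 2.** *The targets have rational coordinates, written in binary. Output tours consist of pieces with real algebraic endpoints.*

No separation between targets is assumed. We use three standard facts.

- Every tour has length at least $2\pi$.
- Two configurations at distance $x$ are joined by a left–straight–left path of length at most $x+2+4\pi<x+15$.
- A graph with heading $\varphi(x)$ is admissible exactly when $\sin\varphi$ is a 1-Lipschitz function of $x$.

Large and small disks are treated in Subsections II-A and II-B.

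### A. Large disks

**Theorem 1.** *Under Assumptions 1 and 2, let $R\ge250r$. For every fixed $\varepsilon>0$, a tour that covers $P$ and has length at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.*

#### 1) Simplifying a tour

Fix a tour $\gamma$. Call a closed disk of radius 249 *free* if its interior misses $\gamma$. A free disk that contains $\gamma(s)$ is tangent to $\gamma$ there. We say that it *touches* at $s$, on the left or on the right.

**Lemma 1.** *For every subpath of length $\ell\le1/10$ there is an LRL path with the same end configurations, and of length at most $(1+\ell^2)\ell$, that meets every free disk touching the subpath on the left. The mirror statement holds on the right.*

**Lemma 2.** *There are absolute constants $\tau_0\in(0,1/20)$ and $C$ with the following property. Let a subpath have length $2\tau\le2\tau_0$. Suppose that free disks touch it on the left and on the right at parameters at most $\tau_0\tau$ apart. Then some admissible path of at most ten pieces, with the same end configurations and length at most $(1+C\tau^2)2\tau$, meets every free disk that touches the subpath.*

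The proofs of all lemmas are in the Appendix.

Call a tour *$M$-sparse* if each of its subpaths of length $\ell$ consists of at most $M(1+\ell)$ pieces.

**Corollary 1.** *There is an absolute constant $C$ such that, for every tour $\gamma$ and $0<\tau\le\tau_0$, there is a $(C/\tau)$-sparse tour $\gamma'$ of length at most $(1+C\tau^2)|\gamma|$ that passes within $2\tau$ of every point of $\gamma$. If $R\ge250$, then $\gamma'$ covers every point of the plane that $\gamma$ covers.*

*Proof.* Cut $\gamma$ into equal windows of length $2\tau'$, with $\tau/2\le\tau'\le\tau$. Replace each window to which Lemma 2 applies. Cut every other window into $\lceil2/\tau_0\rceil$ equal parts. Each part is touched on at most one side, so it can be replaced using Lemma 1. The resulting tour $\gamma'$ has the stated length and sparsity. It contains the window endpoints and meets every free disk that touches $\gamma$.

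Let $p$ be at distance $x\le R$ from $\gamma$, where $R\ge250$. If $x<249$, a window endpoint covers $p$. Otherwise the disk of radius $x$ about $p$ contains a free disk touching $\gamma$, and $\gamma'$ meets that disk. ∎

#### 2) Optimizing over sparse tours

**Lemma 3.** *Fix a rational $R>0$, and fix $M\ge1$ and $\varepsilon>0$. In polynomial time one can compute a tour covering $P$ whose length is at most $1+\varepsilon$ times that of every $M$-sparse tour covering $P$.*

To prove Theorem 1, apply Corollary 1 to an optimal tour, with $\tau$ a small multiple of $\sqrt\varepsilon$. Then apply Lemma 3 with $M=C/\tau$ and accuracy $\varepsilon/3$. ∎

**Corollary 2.** *For every fixed rational $R>0$ and $\varepsilon>0$, one can compute in polynomial time a tour of length at most $(1+\varepsilon)\mathrm{OPT}$ that comes within $R+\varepsilon$ of every target.*

*Proof.* Argue in the same way with $2\tau\le\varepsilon$, using Lemma 3 for the radius $R+\varepsilon$. ∎

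### B. Small disks

**Theorem 2.** *Under Assumptions 1 and 2, let $0<R<3r/2$. There is a constant $\varepsilon_R>0$ such that approximating OPT within the factor $1+\varepsilon_R$ is NP-hard. This holds even when all targets lie in a square whose size depends only on $R$.*

We reduce from PARTITION, which is NP-complete [17]: given positive integers $w_1,\dots,w_q$ with even sum $2W$, decide whether some of them sum to $W$. In this subsection, constants depend only on $R$.

#### 1) The frame

The *frame* $\Gamma_0$ is a tour containing the two segments $[-3,3]\times\{\pm R\}$. If $R\ge1$, close its ends by semicircles of radius $R$. If $R<1$, close its right end by the three-arc turn on the unit circles centered at $(3,-S)$, $(3+\sqrt{4-S^2},0)$ and $(3,S)$, and close its left end symmetrically. Let $L_0$ be its length.

**Lemma 4.** *For every $\omega>0$ there are $c_0>0$ and a finite set $F$ of rational points, each at distance less than $R$ from $\Gamma_0$, with the following property. Every tour of length at most $L_0+c_0$ that covers $F$ is, after reparametrization, within $\omega$ of $\Gamma_0$ in position and heading.*

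We fix a small $\omega$ depending only on $R$, as required in the proof of Lemma 6. This fixes $F$ and $c_0$.

#### 2) Zigzags and markers

Put
$$a=\frac1S,\qquad b=1-\frac a2,\qquad d=\frac{2S-1}{4},\qquad g=b(1-d).$$
The hypothesis $R<3/2$ says exactly that $d<1$, or $g>0$. We have
$$b=2ad,\qquad a+2b=2,\qquad g+\tfrac a2+2ad^2=1. \tag{1}$$

Let $\Lambda$ be a large integer, $h=1/\Lambda$ and $Y=\sqrt{4-h^2}$. The *scaled abscissa* of a point is its abscissa divided by $h$.

Let $o_k=(kh,-\sqrt{S^2-h^2/4})$ for even $k$, and add $(0,Y)$ to this expression for odd $k$. Consecutive unit circles about these points are tangent. The *lower zigzag* follows the tops of the even circles and the bottoms of the odd ones. The *upper zigzag* is its image under the half-turn about $(h/2,0)$. Its centers and arcs are also indexed by scaled abscissa. The two zigzags lie within $O(h^2)$ of the lines $y=\mp R$.

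An arc is *inner* if it bulges toward the $x$-axis, and *outer* otherwise. *Period* $j$ consists of the lower arcs $2j,2j+1$ and the upper arcs $2j+1,2j+2$. On each zigzag it is an inner arc followed by an outer one. The circles of radius $S$ about its two inner centers are tangent at the *junction* $((2j+\frac12)h,0)$.

Fix an arc $k$ of one zigzag. Let $s=1$ if it is the top of its circle, and $s=-1$ otherwise. We describe a displaced center $o$ by
$$o=o_k+(hX,\ sh^2V/Y),\qquad z^\pm(o)=X\pm V,\qquad \|o\|=\max(|z^-|,|z^+|).$$
Fix $\xi_0$ with $\max(d,\frac12)<\xi_0<S/2$. For $|\xi|\le\xi_0$ put
$$n_2=\sqrt{1-\xi^2h^2/S^2},\qquad \mathbf n=(\xi h/S,\ sn_2),\qquad \alpha=\frac{Y\xi}{Sn_2},$$
$$m(\xi)=\frac{1-\alpha}{1+\alpha},\qquad \chi=\frac{n_2(1+\alpha)}{2Y}.$$
The *marker* $(\xi,t)$ of the arc is the point $o_k+(S+\chi h^2t)\mathbf n$. We call $t$ its *offset*.

As $h\to0$ we have $\alpha\to2\xi/S$. So $m$ and $\chi$ lie between positive constants, and $m$ is Lipschitz. Also $m(0)=1$, and $\mu:=m(-d)=1/m(d)$ tends to $4S-1>3$.

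**Lemma 5.** *Let $p$ be the marker $(\xi,t)$ of arc $k$. Let $o,o'$ be displaced centers for arcs $k,k+1$ of the same zigzag.*

*(i) If $|p-o|\le S$, then $z^+(o)\ge m(\xi)z^-(o)+t$. Conversely, for bounded $t$ and $\|o\|$, this inequality with slack $C\|o\|^2$ implies $|p-o|\le S$.*

*(ii) If $|o-o'|\ge2$, then $z^-(o')\ge z^+(o)-C(\|o\|^2+\|o'\|^2)$. Conversely, $z^-(o')=z^+(o)$ implies $|o-o'|\ge2$.*

Thus each zigzag passes one number from arc to arc, and each marker bounds the outgoing number from below.

#### 3) The instance

Let $A$ be a large integer constant, chosen after all other constants, and put
$$\beta=\frac1{WA^q},\qquad N=2A\lceil\log_2(1/\beta)\rceil,\qquad \Lambda=N^2 .$$
Taking $A$ large makes $h$, $\beta^5/h$ and $C^qW\beta$ as small as we wish. The targets are as follows.

1. The points of $F$.
2. The *axis targets* $(ih^2,0)$, for integers $|i|\le\Lambda^2$. We omit those whose scaled abscissa is less than $h$ from a half-integer.
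3. For each inner arc with $|k|\le\Lambda$, a *tip* marker with $\xi=0$.
4. For each outer arc with $|k|\le\Lambda$, a *row*. It has a *left* marker with $\xi=-d$ and a *right* marker with $\xi=d$. It also has a constant number of equally spaced interior points of the horizontal chord between the markers $(\pm d,0)$, so that consecutive scaled abscissas differ by less than $1-d$.
5. The junctions and guards specified below.

Tip, left and right markers are called *standard*.

In the range $|k|\le\Lambda/4$, choose at least $N/20$ disjoint *blocks* of consecutive periods. Within each block, renumber the periods as $-N,\dots,q+1+N$. Put $\xi_*=\frac12$ on the lower zigzag and $\xi_*=-\frac12$ on the upper one. A junction is then the marker $(\xi_*,0)$ of either inner arc. On each zigzag put $\nu=\mu\,m(\xi_*)$, and give the standard markers these offsets:

| Period $j$ | Tip | Left | Right |
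|---|---|---|---|
| $-N\le j\le0$ | $-\beta^7$ | $-\beta^5$ | $-\beta^7$ |
| $1\le j\le q$ | $-\beta^5$ | $-\beta^7$ | $-\beta^5$ |
| $j=q+1$ | $\beta^6(W-\frac12)\nu^q$ | $-\beta^7$ | $-\beta^5$ |
| All other periods | $-\beta^7$ | $-\beta^7$ | $-\beta^5$ |

In each period $1\le j\le q$ of each block, add the junction as a target. On each of its two inner arcs, also add the *guard* marker
$$\big((1-\beta^2)\xi_*,\ -\beta^6w_j\nu^j/\mu\big).$$
All these offsets have absolute value at most $\beta^5$.

Round each irrational target to a rational point within $h^2\beta^{10}$. This changes $\xi$ and $t$ by $O(\beta^{10})$, which every estimate below absorbs. The construction takes polynomial time, and the targets lie in a fixed square.

#### 4) From a partition to a tour

Suppose that a partition exists. Give the junctions of one class to the lower zigzag and the others to the upper one. On each zigzag, put $t_j=0$ if it was given junction $j$, and otherwise let $t_j$ be the offset of its guard.

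In each block, displace the centers so that $z^-$ on each arc equals $z^+$ on the preceding arc. Start from $0$ at period 1. In periods $1,\dots,q$ take
$$z^+=m(\xi_*)z^-+t_j+\beta^7\ \text{ on the inner arc},\qquad z^+=\mu z^-\ \text{ on the outer arc}.$$
On all other arcs take $z^+=0$. Every value has size at most $C^qW\beta^6$, which is much smaller than $\beta^5$. The value entering period $q+1$ is $-\beta^6W\nu^q+O(C^q\beta^7)$.

The inequality of Lemma 5(i) now holds with slack at least $\beta^7/2$ for every standard marker, every guard, and every junction given to the zigzag. For guards we use that their multiplier is $m(\xi_*)+O(\beta^2)$. Axis targets and interior row points are markers with offsets at most $-ch$, so they also have this slack.

Each of these targets is therefore within $S$ of its displaced center. By Lemma 5(ii), consecutive circles can be joined by inner tangents. Each resulting arc spans the radial directions whose horizontal component has size at most $h(\frac12-O(\beta^5))$. Since $\xi_0/S<\frac12$, the ray from the center to each of its targets crosses the arc. So these targets are covered.

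Beyond $|k|=\Lambda$, join the zigzags to the frame by two-arc shifts of height $O(h^2)$. The resulting tour is within $O(h^2)$ of $\Gamma_0$, so it covers $F$. Its length is $L_0+O(h^2)\le L_0+c_0/2$.

#### 5) From a tour to a partition

Suppose that a tour of length at most $L_0+c_0$ covers all targets. By Lemma 4 it contains two *strands*, which are graphs of slope $O(\omega)$ over $[-\frac52,\frac52]$ near $y=\mp R$.

For each target $p\notin F$, choose a nearest point of the tour. It lies on a strand, to which we *assign* $p$. Let $o(p)$ be the center of the unit circle tangent there on the side away from $p$. Then $|o(p)-p|\le S$. Row targets are assigned to their own strand.

Since $\sin\varphi$ is 1-Lipschitz, a unit disk tangent to a strand from below lies below that strand, and likewise from above. Hence
$$|o(p)-o(p')|\ge2 \tag{2}$$
whenever a target $p$ near the $x$-axis and a row target $p'$ are assigned to the same strand.

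**Lemma 6.** *For every $\varepsilon_1>0$, if $A$ is large enough, some block has the following properties. Each standard marker $p$ is assigned to its own strand, and $\|o(p)\|\le\varepsilon_1$. Each junction or guard $p$ has $\|o(p)\|\le\varepsilon_1$, measured from the inner center of its period on the strand to which it is assigned.*

**Lemma 7.** *Let $\varepsilon_1$ be a small enough constant. In periods $-N/2\le j\le q+N/2$ of that block, all these centers satisfy $\|o(p)\|\le C\beta^5$, and each guard is assigned to its own strand.*

Fix a strand. Let $U$ be the set of $j\in\{1,\dots,q\}$ whose junction is assigned to the other strand. Select one target on each arc:

- for $j\le0$, the tip and the right marker;
- for $1\le j\le q$, the guard if $j\in U$ and the junction otherwise, followed by the left marker;
- for $j>q$, the tip and the left marker.

Let $Z_j=z^+(o(p))$ for the selected outer target $p$ of period $j$. By (2) and Lemmas 5 and 7,
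$$
\begin{aligned}
Z_j&\ge\mu^{-1}Z_{j-1}-C\beta^7 &&(-N/2<j\le0),\\
Z_j&\ge\nu Z_{j-1}-\beta^6w_j\nu^j\,\mathbf 1_{j\in U}-C\beta^7 &&(1\le j\le q),\\
Z_{q+1}&\ge\mu\big(Z_q+\beta^6(W-\tfrac12)\nu^q\big)-C\beta^7,\\
Z_j&\ge\mu Z_{j-1}-C\beta^7 &&(q+1<j\le q+N/2).
\end{aligned}
$$
All $|Z_j|$ are at most 1, and $\mu^{1-N/2}\le\beta^7$. So the first line gives $Z_0\ge-C\beta^7$, and the last gives $Z_{q+1}\le C\beta^7$. Combining the middle lines and dividing by $\beta^6\nu^q$ gives
$$\sum_{j\in U}w_j\ge W-\tfrac12-C^q\beta>W-1 .$$
The sum is an integer, so it is at least $W$. The sets $U$ of the two strands are complementary, so both sums equal $W$.

Thus $\mathrm{OPT}\le L_0+c_0/2$ if a partition exists, and $\mathrm{OPT}\ge L_0+c_0$ otherwise. This proves Theorem 2. ∎

## III. SUMMARY OF RESULTS

Table I lists what can be achieved in polynomial time under Assumptions 1 and 2.

The constant-factor entries follow from a standard argument. Take a maximal set $P'\subseteq P$ with pairwise distances greater than $R$. Packing gives $|P'|=O(\mathrm{OPT})$. Following a 2-approximate Euclidean tour of $P'$ by Dubins paths covers $P$, with length at most $2(\mathrm{OPT}+2R|P'|)+15|P'|$.

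**TABLE I. APPROXIMABILITY FOR A FIXED RATIO OF RADII**

| Ratio | Every disk must be met | Tolerance $\varepsilon r$ allowed |
|---|---|---|
| $0<R/r<3/2$ | Constant factor; no PTAS unless P = NP | Length $(1+\varepsilon)\mathrm{OPT}$ |
| $3/2\le R/r<250$ | Constant factor; PTAS open | Length $(1+\varepsilon)\mathrm{OPT}$ |
| $R/r\ge250$ | PTAS | Length $(1+\varepsilon)\mathrm{OPT}$ |

## IV. CONCLUSION

For congruent disks with arbitrary overlaps and a fixed rational ratio of radii, the DTSPN has a PTAS when $R\ge250r$. Unless P = NP, it has none when $0<R<3r/2$. Neither constant is claimed to be sharp, and we have not shown that a single critical ratio separates the two behaviors. The scheme has a very large exponent. The reduction needs exponentially fine coordinates, so small disks with centers on a polynomial-size grid are another open case.

## REFERENCES

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.* 79, 1957.

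[2] S. G. Manyam, D. Casbeer, A. L. Von Moll and Z. Fuchs, "Shortest Dubins path to a circle," arXiv:1804.07238.

[3] Z. Chen, "On Dubins paths to a circle," arXiv:1907.09265.

[4] J. T. Isaacs, D. J. Klein and J. P. Hespanha, "Algorithms for the traveling salesman problem with neighborhoods involving a Dubins vehicle," *American Control Conference*, 2011.

[5] J. T. Isaacs and J. P. Hespanha, "Dubins traveling salesman problem with neighborhoods: a graph-based approach," *Algorithms* 6, 2013.

[6] P. Váňa and J. Faigl, "Optimal solution of the generalized Dubins interval problem," *Robotics: Science and Systems*, 2018.

[7] S. G. Manyam and S. Rathinam, "On tightly bounding the Dubins traveling salesman's optimum," arXiv:1506.08752.

[8] J. Le Ny, E. Feron and E. Frazzoli, "On the Dubins traveling salesman problem," *IEEE Trans. Automat. Control* 57, 2012.

[9] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM* 45, 1998.

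[10] A. Dumitrescu and J. S. B. Mitchell, "Approximation algorithms for TSP with neighborhoods in the plane," *J. Algorithms* 48, 2003.

[11] S. Spirkl, "The guillotine approach for TSP with neighborhoods revisited," arXiv:1312.0378.

[12] A. Dumitrescu and C. D. Tóth, "The traveling salesman problem for lines, balls and planes," *ACM Trans. Algorithms* 12, 2016.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM* 32, 1985.

[14] S. Basu, R. Pollack and M.-F. Roy, "On the combinatorial and algebraic complexity of quantifier elimination," *J. ACM* 43, 1996.

[15] J. Reif and H. Wang, "The complexity of the two dimensional curvature-constrained shortest-path problem," *Workshop on the Algorithmic Foundations of Robotics*, 1998.

[16] D. Kirkpatrick, I. Kostitsyna and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," *Canadian Conference on Computational Geometry*, 2011.

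[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

## V. APPENDIX A

### A. Proof of Lemma 1

Take the initial heading as the $x$-axis. The subpath is a graph $y$ over $[0,x_1]$. The function $v=\sin\varphi$ is 1-Lipschitz, with $v(0)=0$ and $v(x_1)=v_1$. The slope is the increasing function $f(v)=v/\sqrt{1-v^2}$.

For $0\le\lambda\le v_1+x_1$, put
$$v^\lambda(x)=\max\{\min(x,\lambda-x),\ v_1+x-x_1\}.$$
This describes an LRL path, possibly with empty arcs, that has the required end headings. We have $v^\lambda\le v$ for $\lambda=0$, and $v^\lambda\ge v$ for $\lambda=v_1+x_1$. So some $\lambda$ gives $\int f(v^\lambda)=\int f(v)$, and its graph $y^\lambda$ has the required endpoints.

Since $v(x)+x$ is nondecreasing, $v^\lambda\ge v$ up to a point where $v+x=\lambda$, and $v^\lambda\le v$ afterwards. Thus $y^\lambda-y$ first increases and then decreases, so $0\le y^\lambda-y<1$.

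A disk of radius 249 tangent from above at $(x,y(x))$ contains the vertical unit segment above that point. It therefore contains $(x,y^\lambda(x))$. The length bound follows from $|v^\lambda|\le\ell$. ∎

### B. Proof of Lemma 2

Take the tangent at the given left touching point as the $x$-axis. Put $x=0$ at the midpoint of the subpath. The new path is built as follows.

1. Turn from the initial configuration until the heading is horizontal.
2. Rise by an LR pair to height $\tau^2/20$, and go straight.
3. Descend to height $-\tau^2/20$ by an RL pair centered at $x=0$, and go straight.
4. Reach the final configuration by an LR pair and one more arc.

A pair of arcs that changes the height by $z$ has width $\sqrt{4z-z^2}\le2\sqrt z$. If these parts fit, the path is a graph of slope $O(\tau)$ over the original interval, which gives the length bound.

Suppose that no $\tau_0$ works. Then there are examples with $\tau\to0$, and with the two touching parameters $o(\tau)$ apart, in which the construction fails or a touching free disk is missed. Rescale by $(x,y)\mapsto(x/\tau,y/\tau^2)$.

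Along a subsequence, the tours near the subpaths converge locally in $C^1$ to a graph $y:\mathbb R\to\mathbb R$ with $y'$ 1-Lipschitz. The subpath corresponds to $[-1,1]$. The two touching points tend to one abscissa $x_*\in[-1,1]$. With $\sigma=1/249$, their free disks give
$$|y(x)|\le\sigma(x-x_*)^2/2\qquad\text{for all }x. \tag{3}$$

*The parts fit.* At $x=\pm1$ we have $|y|\le2\sigma$. Also, for all $s>0$,
$$2s|y'(x)|\le|y(x+s)-y(x-s)|+s^2\le4\sigma+(1+\sigma)s^2 .$$
Hence $y'(\pm1)^2\le4\sigma(1+\sigma)$. In the limit, each end arc has width $|y'|<0.128$. Its horizontal end is at a height of absolute value at most $2\sigma+y'^2/2<0.0162$. Each rising pair therefore has width at most $2\sqrt{0.0662}<0.515$. Half of the descending pair has width $1/\sqrt{10}<0.317$. These three widths sum to less than 1.

*No disk is missed.* Suppose that the missed disks touch on the left. Along a subsequence, their lower boundaries converge to a parabola $\Pi\ge y$ with $\Pi''=\sigma$, which touches $y$ at some $x_0\in[-1,1]$. Write
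$$\Pi(x)=\sigma\big((x-x_*)^2/2+f(x)\big),$$
where $f$ is affine with slope $\lambda$.

By (3), $(x-x_*)^2+f(x)\ge0$ for all $x$, so $f(x_*)\ge\lambda^2/4$. Also by (3), $f(x_0)\le0$, so $f(x_*)\le2|\lambda|$. Therefore $|\lambda|\le8$, and
$$\Pi(-1/\sqrt{10})\le\frac{1.317^2/2+8\cdot1.317}{249}<0.046<\frac1{20}.$$
So the start of the descending pair lies in the disk for small $\tau$, a contradiction. For disks on the right, use the end of the descending pair. ∎

### C. Proof of Lemma 3

We use two known results.

**(a)** For a Boolean combination of polynomial inequalities with rational coefficients, bounded degrees and a bounded number of real variables, one can decide solvability and find an algebraic solution in polynomial time [14].

**(b)** Let a closed curve in a box of side $2^kD$ cross a grid of mesh $D$ a total of $X$ times, and let $s\ge2$. There is a shifted quadtree, with the grid cells as leaves, for which the following holds. One can add segments along grid lines, of total length $O(DX/s)$, and reconnect the curve at the crossings. The result is one closed curve that crosses each square's boundary $O(s)$ times, only at $O(sk)$ prescribed portals. This is what the proof of the Structure Theorem in [9] establishes, before it bounds $X$ by the length of an optimal tour.

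By (a), we can optimize over a bounded number of pieces subject to covering any number of targets. Indeed, "this piece covers $p$" is a fixed semialgebraic condition. After dividing arcs into parts of angle at most $\varepsilon$, we can measure length by chords, with relative error at most $\varepsilon$, and use binary search. Coverage remains exact.

Let $\gamma$ be an $M$-sparse covering tour of length $L$, and let $D$ be a large integer constant. We run three algorithms and return the best tour. It suffices to obtain the ratio $1+O(\varepsilon)$.

*Short tours.* If $L\le D$, then $\gamma$ has a bounded number of pieces, and (a) applies.

*Long tours.* Joining the targets by Dubins paths, in the order given by the Euclidean PTAS [9], costs at most $(1+\varepsilon)(L+2Rn)+15n$. This suffices if $L\ge(2R+15)n/\varepsilon$.

*The remaining case.* Now $L>D$, and $\gamma$ lies in a known box of side $O(n)$. Try all grids of mesh $D$ with offset $(i,i)$, for $0\le i<D$, and use half-open cells.

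A *route* is a closed curve made of *runs* joined by polygonal links. A run is an admissible path or a single point, and is labeled by a cell. The runs of each cell must cover the targets in that cell. The cost of a route is its length plus 15 per run. Replacing the links by Dubins paths gives a covering tour no longer than this cost.

Since $\gamma$ has $O(L)$ pieces, it changes cell $O(L/D)$ times on average over $i$. Cut it there into runs. These cover the targets of their own cells, except possibly those within $R$ of a grid line. Among such targets, choose in each cell a maximal set with pairwise distances greater than $R$. Make each chosen target a one-point run, attached to $\gamma$ by a detour of length at most $2R$.

To count these detours, sample $\gamma$ at $\lceil L/R\rceil$ equally spaced parameters. Each chosen target is within $2R$ of a sample that is within $3R$ of a grid line. Each sample is that close to $O(1)$ chosen targets. So there are $O(L/D)$ detours on average.

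Hence some grid admits a route of cost $L+O(L/D)$ with $O(L/D)$ crossings, where the constants depend only on $R$ and $M$. Apply (b), which leaves the runs intact. For large constants $D$ and $s$, the cost becomes at most $(1+\varepsilon)L$.

Run the dynamic program of [9] for all of the polynomially many quadtree shifts. A state is a square with a bounded list of portal pairs. At a leaf we need the cheapest paths that join these pairs and whose runs cover the cell's targets. A route contained in one cell is handled in the same way, with one closed path.

Whenever there is at least one path, the leaf problem has a solution of bounded cost: use straight links and one detour through an $R$-net of the cell. Substitute this solution wherever the comparison route costs more. By sparsity, the route then has a bounded number of runs and pieces in each cell, and its links may be straightened. So (a) solves every leaf problem to the required accuracy. There are polynomially many states, which completes the proof. ∎

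### D. Proof of Lemma 4

Let $\Omega$ be the set covered by $\Gamma_0$. Enumerate the rational points at distance less than $R$ from $\Gamma_0$. If the lemma fails, then for each $i$ there is a tour of length at most $L_0+1/i$ that covers the first $i$ points and is not $\omega$-close to $\Gamma_0$.

By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a tour $\Gamma$ that covers $\Omega$ and has length at most $L_0$. It suffices to show that $\Gamma$ traces $\Gamma_0$ once.

Let $R\ge1$. Comparing support functions shows that the convex hull of $\Gamma$ contains the convex curve $\Gamma_0$. A closed curve is at least as long as the perimeter of its hull, with equality only if it traces the boundary once. The claim follows.

Let $R<1$. Each point covered by $\Gamma$ lies on a normal, at a signed distance $\lambda\in[-R,R]$. The Jacobian of these coordinates is $1-\kappa\lambda>0$, where $\kappa$ is the curvature. So $\Gamma$ covers area at most $2R|\Gamma|$.

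The rectangles and annular sectors swept by the normals of $\Gamma_0$ have disjoint interiors, so $\Omega$ has area $2RL_0$. The set covered by $\Gamma$ is a union of closed disks, and must therefore equal $\Omega$.

The boundary of $\Omega$ is the $C^1$ outer parallel curve of $\Gamma_0$. A disk of radius $R$ inside $\Omega$ that contains a boundary point is tangent there, so its center is the corresponding point of $\Gamma_0$. Hence $\Gamma\supseteq\Gamma_0$, and the length bound finishes the proof. ∎

### E. Proof of Lemma 5

The definitions give
$$\langle o-o_k,\mathbf n\rangle=\frac{h^2n_2}{Y}(V+\alpha X)=\chi h^2\big(z^+-m(\xi)z^-\big).$$
So the component of $p-o$ along $\mathbf n$ is $S-\chi h^2(z^+-m(\xi)z^--t)$. Its other component is $O(h\|o\|)$. This proves (i).

Use primes for the coordinates of $o'$. Then
$$|o-o'|^2=h^2(1+X'-X)^2+\big(Y-h^2(V+V')/Y\big)^2, \tag{4}$$
which expands to
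$$4+2h^2\big(z^-(o')-z^+(o)\big)+h^2(X'-X)^2+h^4(V+V')^2/Y^2 .$$
This proves (ii). ∎

### F. Proof of Lemma 6

We turn the curvature constraint into a packing problem for intervals. The identity $a+2b=2$ will show that the packing has almost no spare room.

**Step 1: a separation inequality.** Consider a target near the axis and a row target, both assigned to the lower strand. The upper strand is symmetric.

Let the first target have height $Eh^2$, with $E=O(1)$. Let the two centers have scaled abscissas $u,v$, and let the targets have scaled abscissas $u+\xi,\ v+\zeta$. The strand has slope $O(\omega)$, so $|\xi|,|\zeta|\le C\omega\Lambda$.

Up to $O(\beta^5h^2)$, the row lies at height $-H$, where by (1)
$$H=\sqrt{S^2-h^2/4}-Y+\sqrt{S^2-d^2h^2}=2S-2+gh^2/4+O(h^4).$$
The second center is higher than the first. Each center is within $S$ of its target, so the height difference is at most $2-h^2(Q-O(h))/4$, where
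$$Q=g+4E+2a(\xi^2+\zeta^2).$$
By (2),
$$(u-v)^2\ge Q-h^2Q^2/8-O(h). \tag{5}$$

Now let $E=0$, and put
$$\ell=g+a|\xi|+b|\zeta|,\qquad \Delta^2=(|\xi|-\tfrac12)^2+(|\zeta|-d)^2 .$$
By (1), the numbers $g,\ a/2,\ 2ad^2$ are positive probabilities. With these probabilities, the values $1,\ 2|\xi|,\ |\zeta|/d$ have mean $\ell$ and second moment $Q$. Their variance gives $Q-\ell^2\ge c\Delta^2$.

Also $h^2Q^2\le Ch^2+C(\omega+h)^2\Delta^2$. For small $\omega$ and $h$, (5) therefore gives $(u-v)^2\ge\ell^2+c\Delta^2-O(h)$. Since $g\le\ell\le C(1+\Delta)$, we obtain
$$|u-v|\ge a|\xi|+b(|\zeta|+1-d)+\psi(|\xi|-\tfrac12)+\psi(|\zeta|-d)-O(h), \tag{6}$$
where $\psi(x)=c_1x^2/(1+|x|)$ for a constant $c_1>0$.

**Step 2: intervals.** For each axis or row target $p$, define the following quantities.

| Target | $\lambda$ | $\rho_p$ | $\psi_p$ |
|---|---|---|---|
| Axis | $a$ | $\lvert\xi\rvert+2h$ | $\psi(\lvert\xi\rvert-\frac12)$ |
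| Row | $b$ | $\lvert\zeta\rvert+1-d+2h$ | $\psi(\lvert\zeta\rvert-d)$ |

Let $u_p$ be the scaled abscissa of $o(p)$. The *reach* of $p$ is the interval of radius $\rho_p$ about $u_p$. Its *core* is the interval of radius $\lambda\rho_p+\psi_p-\delta$ about $u_p$. Here $\delta=Ch$ is chosen so that, by (6), axis cores and row cores on the same strand are disjoint.

There are three *families* of targets: axis targets, lower rows and upper rows. The reaches of each family cover $I_0=[-\Lambda+2,\Lambda-2]$.

A *group* $G$ is a connected component of the union of the axis cores, or of the row cores, on one strand. Groups on one strand are disjoint. Each has length at least a positive constant, so there are $O(\Lambda)$ groups. Let $K(G)$ be the convex hull of the reaches of its members, and define its *defect* by
$$\operatorname{def}G=|G|+2\delta-\lambda|K(G)| .$$

Let members $p,p'$ attain the left and right ends of $K(G)$. Then $u_{p'}-u_p\ge|\rho_{p'}-\rho_p|\ge0$, and $|K(G)|=u_{p'}-u_p+\rho_p+\rho_{p'}$. Since $G$ contains both cores,
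$$\operatorname{def}G\ge(1-\lambda)(u_{p'}-u_p)+\psi_p+\psi_{p'}\ge0. \tag{7}$$
Since $\rho_p\le C(1+\psi_p)$, the interval $G\cup K(G)$ has length at most $C_2(1+\operatorname{def}G)$ for a constant $C_2$. Call this length the *size* of $G$.

**Step 3: the total defect is bounded.** Let $I\subseteq I_0$ be an interval, and consider the groups whose hulls meet $I$. Suppose that they all lie within distance $s$ of $I$. There are two strands, so $\sum|G|\le2|I|+4s$.

For each family $f$, write $\sum|K(G)|=|I|+e_f$. The excess $e_f$ is at least the measure of the set covered by two of that family's hulls. The weights $\lambda_f$ of the three families sum to $a+2b=2$, and $\delta\Lambda=O(1)$. Hence
$$\sum_G\operatorname{def}G+\sum_f\lambda_fe_f\le4s+O(1). \tag{8}$$

First take $I=I_0$, for which $s=O(\omega\Lambda+1)$ is valid. A group of size greater than $2C_2$ has size at most $2C_2\operatorname{def}G$. So these large groups have total size $O(\omega\Lambda+1)$. This is less than $\Lambda/4$ for small $\omega$ and large $\Lambda$.

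We can therefore choose $I$, with $[-\Lambda/2,\Lambda/2]\subseteq I\subseteq I_0$, whose endpoints avoid $G\cup K(G)$ for every large group. For this interval, (8) holds with $s=2C_2$. Its total defect and its excesses are thus $O(1)$.

**Step 4: almost all rows have the intended centers.** Fix a small $\epsilon>0$. Write $o(1)$ for quantities that tend to zero as $\epsilon\to0$ and $A\to\infty$.

Among rows with $|k|\le\Lambda/2-1$, discard those with a member in a group of defect greater than $\epsilon$. There are $O(1/\epsilon)$ such groups, each of bounded size.

Also discard rows whose members lie in different groups. In such a row, two consecutive members lie in different groups, and their reaches share an interval of length at least $1-d$ within $[k-1,k+1]$. The bound on $e_f$ allows only $O(1)$ such rows. In all, $O(1/\epsilon)$ rows are discarded.

A remaining row $k$ lies in one group $G$ of defect at most $\epsilon$. By (7), $u_{p'}-u_p=o(1)$ and $\rho_p,\rho_{p'}=1+o(1)$. Since $K(G)\supseteq[k-1,k+1]$, it follows that $u_p=k+o(1)$. The group contains the core of $p$ and has length at most $2b+o(1)$. So its endpoints are $k\pm b+o(1)$.

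Let $v$ be the scaled abscissa of the center for the left or right marker of this row. Its core lies in $G$, so
$$|v-k|+b\big(|k\pm d-v|+1-d\big)\le b+o(1).$$
Using $|k\pm d-v|\ge d-|v-k|$, we get $(1-b)|v-k|\le o(1)$. Thus $v=k+o(1)$.

**Step 5: tips, junctions and guards.** Let such a target lie in a block, with $u,\xi,E$ as in Step 1. For small $\omega$ we have $|u|\le\Lambda/3$. Some remaining row of its assigned strand is within $O(1/\epsilon)$ of $u$, so (5) gives $|\xi|=O(1/\epsilon)$.

There are at least $N/20$ blocks. For large $A$, we can choose one so far from all discarded rows that, for each of these targets in it, every row within distance 2 of $u$ remains. For such a row $k'$ of the assigned strand, (5) and (1) give
$$(u-k')^2\ge1+4E+2a(\xi^2-\tfrac14)-o(1). \tag{9}$$
The nearest row has $|u-k'|\le1$. There are three cases.

- *A tip assigned to its own strand.* Here $4E=a/2+o(1)$, so (9) gives $\xi=o(1)$.
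- *A tip assigned to the other strand.* Here $4E=-a/2+o(1)$, so $\xi^2\le\frac12+o(1)$. The nearest row is then the one at the tip's abscissa, and (9) reads $1-a+(2a-1)\xi^2\le o(1)$. For $\xi^2\in[0,\frac12]$ the left side is at least $\min(1-a,\frac12)>0$. This case is impossible.
- *A junction or guard.* Here $E=o(1)$, so $|\xi|\le\frac12+o(1)$. Up to $o(1)$, $u$ lies between the adjacent inner index $k$ and row index $k'$. With $x=|u-k|$, (9) becomes $x\,(2-x-2a(1-x))\le o(1)$. The second factor is at least $\min(1,2-2a)>0$ on $[0,1]$, so $x=o(1)$.

All the centers in the statement therefore have $X=o(1)$. Lemma 5(i) gives $V\ge-o(1)$ for each of them. For centers on adjacent arcs, the vertical separation in (4) is positive, so (2) gives $V+V'\le C|X'-X|=o(1)$. Hence $V=o(1)$ too. Choose $\epsilon$ small and then $A$ large. ∎

### G. Proof of Lemma 7

Fix a strand. Let $B_j\le\varepsilon_1$ be the largest value of $\|o(p)\|$ over the three standard markers of period $j$. Let $T_j$ be the value of $z^-$ for its tip. For a period at least three from the ends of the block, put $B=\max_{|i-j|\le3}B_i$.

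In this paragraph, inequalities hold up to $O(\beta^5+B^2)$. Applying Lemma 5 through a tip and a left marker gives $T_{i+1}\ge\mu T_i$. Using the right marker gives $T_{i+1}\ge\mu^{-1}T_i$. Therefore
$$T_j\ge-\mu^{-3}B,\qquad T_{j+1}\le\mu^{-2}B .$$
Either outer center of period $j$ satisfies $T_j\le z^-$ and $\mu^{\pm1}z^-\le z^+\le T_{j+1}$. Both of its coordinates thus have size at most $B/\mu$. The tip's coordinates lie between $T_j$ and the value of $z^-$ for the left marker, so the same bound holds for them.

Since $\mu>3$, for small $\varepsilon_1$ this gives
$$B_j\le\tfrac12\max_{|i-j|\le3}B_i+C\beta^5 .$$
Iterating $\lfloor N/6\rfloor$ times gives $B_j\le C\beta^5$ in the stated range.

Now let a junction or guard be assigned to this strand, with center $o$. Regard it as a marker $(\xi,t)$ of this strand's inner arc. If it is the junction or the strand's own guard, then $t\ge-\beta^5$.

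The other strand's guard lies within $O(\beta^5h^2)$ of the other circle of radius $S$, at a distance of order $\beta^2h$ from the junction. The two circles are externally tangent at the junction. So that guard has $t\ge c\beta^4$.

In every case, Lemma 5 and the neighboring outer centers give
$$z^-\ge-C(\beta^5+\|o\|^2),\qquad m(\xi)z^-+t\le z^+\le C(\beta^5+\|o\|^2).$$
Since $t\ge-\beta^5$, these imply $\|o\|\le C(\beta^5+\|o\|^2)$. For small $\varepsilon_1$ it follows that $\|o\|\le C\beta^5$, and then $t\le C\beta^5$. This excludes the other strand's guard, so each guard is assigned to its own strand. ∎
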